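\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{A Complete Certification for Gaussian-Smoothed Black-Box Models at the Neyman--Pearson Cost, with Applications to Partial Monotonicity and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To certify that a model is positive, partially monotonic or robust on a region, one must control its worst input. When the model can only be evaluated, covering methods do this at a cost exponential in the input dimension. Gaussian smoothing offers cheaper certificates, but the usual ones are incomplete: they can fail on models that satisfy the condition with a wide margin. This paper determines the cost of a complete certificate. Let $F$ be the smoothing, at noise level $\sigma$, of an arbitrary black box with values in $[-1,1]$. We prove that the minimum of $F$ over a ball of radius $\rho\sigma$ can be estimated within $\varepsilon$ from
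$\mathrm{poly}(\rho/\varepsilon)/\Phi(\Phi^{-1}(\varepsilon)-\rho)$
non-adaptive evaluations, where $\Phi$ is the normal distribution function. The bound does not involve the dimension, and it is optimal up to the polynomial factor. Its leading term $e^{\rho^2/2}$ is the one already paid by the incomplete Neyman--Pearson certificate. The proof rests on a dimension reduction theorem: a random restriction to $\mathrm{poly}(\rho/\varepsilon)$ sign variables retains the global minimum and creates no spurious one. Conditions on partial derivatives have the same leading exponent. Exhibiting a counter-example costs an additional term linear in the dimension, which is also necessary.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{rtificial} neural networks (ANNs) take part in decisions that must obey explicit rules. A credit score should not fall when an applicant's record improves, and a classifier should not change its answer under a small perturbation. Each rule says that some function, a partial derivative or a difference of scores, is positive at every point of a region. The party that has to check this is often an external auditor who can run the model but cannot inspect it.

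When the weights are available, monotonicity of piecewise linear networks can be verified with constraint solvers \cite{Liu,Siv}, although positivity is hard already for one hidden layer \cite{Froese}. Property testers need no weights and scale well with the dimension \cite{FP}. They only show that a model is close to a monotonic one on average, which says nothing about its worst input.

Polo-Molina, Alfaya and Portela \cite{LipVor} proposed to certify such positivity conditions from finitely many evaluations. Their LipVor algorithm surrounds each evaluated point with a ball on which a Lipschitz bound guarantees positivity, and uses a Voronoi diagram to decide whether the balls cover the domain. It is \emph{complete} up to a margin: it succeeds on every function that exceeds the margin throughout the domain. Two obstacles remain for an external auditor. The Lipschitz bound is computed from the weights, and the number of evaluations is exponential in the input dimension $n$.

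Gaussian smoothing \cite{Lecuyer,Cohen} removes the first obstacle. Averaging any bounded model over Gaussian noise of level $\sigma$ gives a model with known Lipschitz bounds, and it preserves monotonicity. The standard certificate for the smoothed model applies the Neyman--Pearson lemma to its value at the center of a ball \cite{Cohen}. Certifying the radius $\rho\sigma$ in this way takes at least on the order of $1/\Phi(-\rho)\geq e^{\rho^2/2}$ samples, and it succeeds only if the central value is extremely close to its largest possible value. Later certificates add gradient information or a second noise distribution \cite{Mohapatra,Levine,DSRS}, and they are also incomplete. It was observed in \cite{Mohapatra} that the derivatives of all orders at the center determine the smoothed model, but there are about $n^d$ of them at order $d$. Importance sampling over a net of the ball is complete, but it multiplies the number of evaluations by $n$ and takes time exponential in $n$.

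This paper removes the second obstacle for smoothed models. We show that a complete certificate needs no dependence on $n$ and has the same leading cost $e^{\rho^2/2}$ as the incomplete one. More precisely, Theorems \ref{thm:main} and \ref{thm:lower} determine the number of evaluations up to a factor polynomial in $\rho$ and the inverse margin. Up to that factor, it is the number of random trials needed to hit a hidden half-space once. Nothing is assumed about the model except that its output is bounded.

The closest earlier result that we know is due to De, Mossel and Neeman \cite{DMN}. They estimate the best correlation of a black box with a class of low-dimensional functions in Gaussian space. Their number of queries is independent of $n$ and exponential in a polynomial of the inverse accuracy. A value of the smoothed model is a correlation with a ridge function of height about $e^{\rho^2/2}$, so a direct adaptation of their theorem would be expected to give a dimension-free bound that is doubly exponential in $\rho^2$. To our knowledge, neither a dimension reduction polynomial in $\rho$ nor the sharp exponent was known.

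Several of our tools have precedents. Substituting a random linear image for a Gaussian input is the dimension reduction of Ghazi, Kamath and Raghavendra \cite{GKR}, who showed that it preserves correlations. Random embeddings have been used to optimize functions that are assumed to be low-dimensional \cite{REMBO} and to estimate eigenvalues \cite{SW}. Our analysis combines Lindeberg replacement with the block-by-block greedy rounding developed for dense Max-Cut \cite{GGR,MS}. Uniformity comes from a change of measure of PAC-Bayesian type \cite{Begin}, and the final sample size follows the principle of Chatterjee and Diaconis \cite{CD}.

Section \ref{sec:pos} presents the dimension reduction, the algorithm and its optimality. Section \ref{sec:mono} treats partial monotonicity, and Section \ref{sec:cex} constructs counter-examples. Section \ref{sec:comp} discusses running time and other domains. Section \ref{sec:cases} gives two analytical case studies, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

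\section{Positivity Certification: The GauSign Algorithm}\label{sec:pos}

Throughout, $\norm{\cdot}$ is the Euclidean norm, $\norm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm, and $\norm{V}_p$ is the $L^p$ norm of a random variable. The letter $Z$, with or without an index, denotes an independent standard Gaussian vector in $\R^n$. The letter $C$ denotes an absolute constant that may change between occurrences.

\subsection{Local Positivity Certification}

\begin{definition}
A \emph{black box} is a Borel function $g:\R^n\to[-1,1]$. A \emph{call} at $x$ returns a value in $[-1,1]$ with mean $g(x)$, using fresh randomness. Deterministic models are a special case. For $t>0$, put
$g_t(x)=\E\,g(x+\sqrt t\,Z)$.
The \emph{smoothed model} at noise level $\sigma$ is $F=g_{\sigma^2}$.
\end{definition}

Let $B$ be a closed ball of radius $\rho\sigma$, and let
\[
F_*=\min_{x\in B}F(x).
\]
After translating and rescaling, $\sigma=1$ and $B$ is centered at the origin. We assume $\rho\geq1$. A smaller ball reduces to the case $\rho=1$ by treating part of the noise as part of the black box.

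For a unit vector $v$ and a symmetric matrix $A$,
\[
v\cdot\nabla g_t(x)=t^{-1/2}\,\E[g(x+\sqrt tZ)\,v\cdot Z],\qquad
\langle A,\nabla^2g_t(x)\rangle=t^{-1}\,\E[g(x+\sqrt tZ)(Z^\top AZ-\operatorname{tr}A)].
\]
The Cauchy--Schwarz inequality therefore gives, at every point,
\begin{equation}\label{eq:deriv}
\norm{\nabla g_t}\leq t^{-1/2},\qquad \norm{\nabla^2g_t}_{\HS}\leq\sqrt2/t .
\end{equation}
In particular $F$ is $1$-Lipschitz, so a positive value $F(x)$ certifies a ball of radius $F(x)$, as in \cite{LipVor}. The Neyman--Pearson lemma enlarges this radius to $\Phi^{-1}((1+F(x))/2)$, which is the most that one value can certify \cite{Cohen,Salman}.

\subsection{Global Positivity Certification in a Ball}

Covering $B$ by balls that are smaller by a constant factor takes exponentially many of them. We instead replace the model by another one with few variables.

Fix $0<\eta\leq1/2$. Put
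\begin{equation}\label{eq:par}
\Lambda=\rho/\eta,\qquad \tau=1/\Lambda,\qquad T=\lceil\Lambda^{10}\rceil,\qquad k=Tb,
\end{equation}
where $b$ is the least power of two that is at least $\Lambda^{15}$. Thus $\Lambda^{25}\leq k\leq4\Lambda^{25}$. For $u\in(-1,1)^k$, let $\mu_u$ be the product distribution on $\{-1,1\}^k$ with mean $u$. Its density with respect to the uniform distribution is
$D_u(y)=\prod_i(1+u_iy_i)$.

\begin{definition}
Let $G$ be an $n\times k$ matrix of independent standard Gaussians. The \emph{reduced model} and its domain are
\[
H(u)=\E_{y\sim\mu_u}\,g_\tau\Big(\sqrt{1-\tau}\;\frac{Gy}{\sqrt k}\Big),\qquad
U=\{u\in\R^k:\ \norm u\leq\rho,\ \max_i|u_i|\leq\eta\}.
\]
We write $H_*=\min_{u\in U}H(u)$.
\end{definition}

\begin{theorem}[Dimension reduction]\label{thm:red}
For every dimension $n$ and every black box $g$,
\[
\E_G\,|H_*-F_*|\leq C\eta .
\]
\end{theorem}

A point $x\in B$ is represented in the reduced model by approximately $G^\top x/\sqrt k$, which gives one of the two inequalities. The other is harder, because the minimizer of $H$ is chosen after $G$ and could exploit its fluctuations. We convert any $u\in U$ back into a point of $B$ by replacing the columns of $G$ with fresh noise, one block at a time. After each replacement, a short gradient step in $\R^n$ compensates for the lost bias. The lengths of these steps add up to at most $\norm u$. The proof is in Appendix \ref{app:red}.

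\subsection{The GauSign Algorithm}

Fix $0<\varepsilon\leq1/4$ and define
\[
z=-\Phi^{-1}(\varepsilon),\qquad q(\rho,\varepsilon)=\Phi(-\rho-z).
\]
Then $2/3<z\leq\sqrt{2\ln(1/\varepsilon)}$. By the Neyman--Pearson lemma, $q(\rho,\varepsilon)$ is the smallest Gaussian measure of a set that acquires measure $\varepsilon$ after a shift of length $\rho$.

Algorithm \ref{alg} calls the black box at random signed sums of the columns of $G$. It reweights this single sample to estimate $H$ on all of $U$.

\begin{algorithm}[!ht]
\caption{GauSign}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a black box $g$, a radius $\rho\geq1$ and an accuracy $\varepsilon\leq1/4$.
\STATE Set $\eta=c\varepsilon/\rho^2$, where $c$ is a small absolute constant, and take $\tau,k$ from \eqref{eq:par}.
\STATE Set $M=\exp(\rho^2/2+\rho z+2)$ and $N=\lceil4M(k\ln(3k)+4)/\eta^2\rceil$.
\STATE Draw $G$, and draw $y^1,\dots,y^N$ independently and uniformly from $\{-1,1\}^k$.
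\STATE For each $l$, let $o_l$ be the result of a call at $\sqrt{1-\tau}\,Gy^l/\sqrt k+\sqrt\tau\,Z_l$.
\STATE Define $\widehat H(u)=N^{-1}\sum_l o_l\min\{D_u(y^l),M\}$ on the grid $\mathcal N=U\cap(\eta/\sqrt k)\mathbb Z^k$.
\STATE \textbf{Return} $\widehat m=\min_{\mathcal N}\widehat H$ and a minimizer $\widehat u$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\rho\geq1$, $0<\varepsilon\leq1/4$ and $0<\delta<1$. For every $n$ and every black box, the median of $O(\ln(2/\delta))$ independent runs of GauSign is within $\varepsilon$ of $F_*$ with probability at least $1-\delta$. The calls are non-adaptive, and their number is at most
\begin{equation}\label{eq:main}
(\rho/\varepsilon)^{C}\,e^{\rho^2/2+\rho z}\ln(2/\delta)\ \leq\ \frac{(\rho/\varepsilon)^{C}\ln(2/\delta)}{q(\rho,\varepsilon)} .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. To certify positivity, accept when the estimate exceeds $\varepsilon$. If $F\leq0$ at even one point of $B$, the model is accepted with probability at most $\delta$. If $F>2\varepsilon$ on $B$, it is accepted with probability at least $1-\delta$.

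The bound cannot be improved by more than its polynomial factor.

\begin{theorem}\label{thm:lower}
Fix $\rho\geq1$ and $0<\varepsilon\leq1/4$, and let $n$ be sufficiently large. Consider adaptive randomized algorithms that succeed with probability at least $2/3$ on every deterministic black box with values in $\{-1,1\}$.
\begin{enumerate}
\item Estimating $F_*$ within $\varepsilon$ requires at least $1/(4q(\rho,\varepsilon))$ calls in the worst case.
\item Distinguishing $F\equiv1$ from $F_*<0$ requires at least $1/(4\Phi(1-\rho))$ calls in the worst case.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Thus, for a fixed margin, complete certification in arbitrary dimension costs $\exp((\frac12+o(1))\rho^2)$ calls as $\rho\to\infty$.

\section{Certification of Partial Monotonicity for ANNs}\label{sec:mono}

\subsection{Conditions on the Derivatives of the Smoothed Model}

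If $g$ is nondecreasing in its $r$th input on $\R^n$, then so is $F$. Certifying that $F$ is increasing in this input on $B$ amounts to bounding $\partial_rF$ from below. Convexity in one input and complementarity of two inputs are the corresponding conditions on $\partial_r^2F$ and $\partial_r\partial_{r'}F$. The following result covers all of them, using only values of $g$.

\begin{theorem}\label{thm:der}
Let $\nu$ be a multi-index of order $d\geq1$, and put $K=\sqrt{\nu!}\,(2\rho^2)^{d/2}$. Then $\min_B\partial^\nu F$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, from
\[
(K\rho/\varepsilon)^{C}\exp\Big(\frac{\rho^2}{2}+\rho\sqrt{2\ln(K/\varepsilon)}\Big)\ln(2/\delta)
\]
calls. Conversely, for large $n$, distinguishing $\min_B\partial_rF\geq1/(4\rho)$ from $\min_B\partial_rF<0$ with probability $2/3$ requires at least $1/(4\Phi(1-\rho))$ calls.
\end{theorem}

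\begin{proof}
Put $t=1/(2\rho^2)$. Let $\mathrm{He}_\nu$ be the Hermite polynomial, so that
\[
\partial^\nu g_t(x)=t^{-d/2}\,\E[g(x+\sqrt tZ)\,\mathrm{He}_\nu(Z)],\qquad m_\nu:=\E|\mathrm{He}_\nu(Z)|\leq\sqrt{\nu!}.
\]
Draw $Y$ with density $|\mathrm{He}_\nu|/m_\nu$ relative to the Gaussian law. Call $g$ at $x+\sqrt tY$ and multiply the answer by $(m_\nu/\sqrt{\nu!})\sgn\mathrm{He}_\nu(Y)$. This simulates one call to the black box $f=K^{-1}\partial^\nu g_t$.

We have $\partial^\nu F=Kf_{1-t}$. Apply Theorem \ref{thm:main} to $f$ at noise level $\sqrt{1-t}$ with accuracy $\varepsilon/K$. The ratio $\rho'$ of radius to noise satisfies $\rho'^2=\rho^2/(1-t)\leq\rho^2+1$, and the upper bound follows.

For the lower bound, let $x'$ denote $x$ without its $r$th coordinate. Take $g(x)=\sin(x_r/\rho)\,g^0(x')$, and let $F^0$ be the smoothing of $g^0$. Then
\[
\partial_rF(x)=\rho^{-1}e^{-1/(2\rho^2)}\cos(x_r/\rho)\,F^0(x').
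\]
On $B$, the factor multiplying $F^0$ exceeds $1/(4\rho)$. The second part of Theorem \ref{thm:lower} now applies to $g^0$.
\end{proof}

\subsection{Certification of the Unsmoothed Model}

The results above concern $F$, so $F$ is the model that should be deployed. A bound on the Laplacian transfers the certificate to the original function.

\begin{corollary}
Let $f:\R^n\to[-1,1]$ be a $C^2$ function with $|\Delta f|\leq\kappa$, where $\kappa>0$. Its minimum over a ball of radius $R$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, from $\varepsilon^{-C}\exp(C\kappa R^2/\varepsilon)\ln(2/\delta)$ calls to $f$.
\end{corollary}

\begin{proof}
Dynkin's formula gives $|f_t-f|\leq t\kappa/2$. Apply Theorem \ref{thm:main} with $\sigma^2=\min\{\varepsilon/\kappa,R^2\}$ and accuracy $\varepsilon/2$.
\end{proof}

As in \cite{LipVor}, $f$ may be a rescaled partial derivative of a smooth ANN.

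\section{Extension: Finding Counter-Examples}\label{sec:cex}

When LipVor rejects a model, it returns a point at which the margin fails. GauSign detects that such a point exists without locating it. Locating it has a separate cost, which is added to \eqref{eq:main} and does not multiply the exponential term.

\begin{theorem}\label{thm:cex}
One run of GauSign, followed by at most $(\rho/\varepsilon)^Cn$ further calls, produces a point $\widehat x\in B$ with
\[
F(\widehat x)\leq F_*+2\varepsilon
\]
with probability at least $3/4$. Every algorithm with this guarantee makes at least $n/(50\rho^2)-1$ calls on some black box.
\end{theorem}

In particular, $\widehat x$ is a counter-example whenever $F_*<-2\varepsilon$. It is obtained by applying to $\widehat u$ the rounding from the proof of Theorem \ref{thm:red}. The two bounds are proved in Appendices \ref{app:main} and \ref{app:lower}.

\section{Computational Details}\label{sec:comp}

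Forming the query points takes $O(nkN)$ arithmetic operations, and the rest of GauSign does not depend on $n$. What remains is a positivity problem for a $2$-Lipschitz function of $k$ variables, which is the kind of problem treated by LipVor. We solve it on a grid with at most $(3k)^k$ points. The total time, apart from the calls, is $n\exp((\rho/\varepsilon)^C)$. We have not optimized the constant $C$, and the value given by our proof is too large for direct use.

Ellipsoids are covered by a linear change of variables, with noise of the same shape. For any other compact domain $\Omega\subset B$, a certificate on $B$ remains valid but need not be complete on $\Omega$. Completeness on $\Omega$ can be recovered by the importance sampling method mentioned in the introduction, at the price of a factor $n$. Some dependence on $n$ is then unavoidable, already for boxes.

\begin{proposition}\label{prop:box}
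No number of calls independent of $n$ suffices to estimate, for every black box, the minimum of $F$ over $[-n^{-1/2},n^{-1/2}]^n$ within $1/4$ with probability $2/3$.
\end{proposition}

The proof is in Appendix \ref{app:lower}.

\section{Case Studies}\label{sec:cases}

\subsection{Case Study: The True Margin of a Smoothed Classifier}

Let $\chi$ be any measurable classifier with $m$ classes, and let $p_a(x)=\Pr(\chi(x+Z)=a)$. The smoothed classifier strictly prefers class $a$ throughout $B$ exactly when
\[
\min_{x\in B}\ \min_{a'\neq a}\ \big(p_a(x)-p_{a'}(x)\big)>0 .
\]
Apply Theorem \ref{thm:main} to each black box $\mathbf 1[\chi=a]-\mathbf 1[\chi=a']$, with failure probability $\delta/m$. The calls are non-adaptive, so all classes can share them. Hence the worst-case margin is estimated within $\varepsilon$ from
$(\rho/\varepsilon)^C\ln(2m/\delta)/q(\rho,\varepsilon)$
predicted labels.

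\subsection{Case Study: A Gap Left by the Local Certificate}

Let $g=1$ on the centered ball of Gaussian measure $3/4$, and $g=-1$ elsewhere. Then $F(0)=1/2$, so the Neyman--Pearson certificate stops at radius $\Phi^{-1}(3/4)\approx0.67$, however many samples it uses.

For fixed $\rho$ and $\norm x\leq\rho$, the variables $\norm{x+Z}^2$ and $\norm Z^2$ differ by $O(1)$ in probability, while $\norm Z^2$ has Gaussian fluctuations of order $\sqrt n$. Hence $F\to1/2$ uniformly on $B$ as $n\to\infty$. With $\varepsilon=1/5$, GauSign certifies any fixed radius for all large $n$, and its number of calls does not grow with $n$.

\section{Conclusions}\label{sec:conc}

The worst value of a Gaussian-smoothed black box on a ball survives a random reduction to a polynomial number of variables. This determines the number of evaluations needed for complete certification, up to a polynomial factor, for models of any architecture and dimension. Its leading exponent is that of the usual incomplete certificate, and the same exponent governs partial monotonicity.

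The guarantee covers every point of the ball, but it holds with probability $1-\delta$. This is unavoidable, since finitely many values of $g$ do not constrain $F$. The cost is exponential in $\rho^2$, so large regions still require substantial noise. Two natural open problems are to find the smallest dimension $k$ for which Theorem \ref{thm:red} holds, and to determine the exact cost on boxes.

\appendices

\section{Proof of Theorem \ref{thm:red}}\label{app:red}

We use two standard inequalities, both for $p\geq2$. If $V_1,\dots,V_b$ are independent copies of a centered variable $V$, then symmetrization and Khintchine's inequality give
\begin{equation}\label{eq:MZ}
\Big\lVert b^{-1}\sum_iV_i\Big\rVert_p\leq2\sqrt{p/b}\,\norm V_p .
\end{equation}
If $f:\R^n\to\R^m$ is $C^1$ and Lipschitz, then Pisier's inequality \cite{Pisier} states that $\norm{f(Z)-\E f(Z)}_p\leq\frac\pi2\norm{Df(Z)Z_1}_p$. For a fixed matrix $A$ we have $\norm{AZ_1}_p\leq\sqrt p\,\norm A_{\HS}$. Therefore
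\begin{equation}\label{eq:Pisier}
\norm{f(Z)-\E f(Z)}_p\leq2\sqrt p\,\big\lVert\,\norm{Df(Z)}_{\HS}\big\rVert_p .
\end{equation}

Split $G$ into $T$ blocks $G_1,\dots,G_T$ of $b$ columns. Split $u$ and $y$ into the corresponding blocks $u_{[j]}$ and $y_{[j]}$. Put
\[
s=\sqrt{(1-\tau)/T},\qquad \xi_j=G_jy_{[j]}/\sqrt b,\qquad p=3\rho^2/\tau,\qquad p'=p/(p-1).
\]
For fixed $y$ and random $G$, the vectors $\xi_j$ are independent standard Gaussians.

For fixed $G$ and $0\leq j\leq T$, define
\[
H_j(u,w)=\E\,g_\tau\Big(w+s\sum_{i=1}^{j}Z_i+s\sum_{i=j+1}^T\xi_i\Big),\qquad y\sim\mu_u .
\]
Since $\tau+Ts^2=1$, we have
\begin{equation}\label{eq:ends}
H_0(u,0)=H(u),\qquad H_T(u,w)=F(w).
\end{equation}
For $1\leq j\leq T$, let
\[
X_j=w+\sqrt{\tau/2}\,Z_0+s\sum_{i=1}^{j-1}Z_i+s\sum_{i=j+1}^T\xi_i .
\]
This vector involves neither $G_j$ nor $y_{[j]}$. We write $\E_{u,w}$ for expectation with $G$ fixed, with $y\sim\mu_u$ and with shift $w$. The first lemma removes the dependence on $u$ and $w$ at the cost of a constant factor.

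\begin{lemma}\label{lem:change}
Let $u\in U$ and $w\in B$. For every measurable $W\geq0$,
\[
\E_{u,w}W(X_j)\leq e\,\big(\E_{0,0}W(X_j)^p\big)^{1/p}.
\]
For a function of two independent copies of $X_j$, the same bound holds with $e^2$ in place of $e$. Moreover, under the uniform distribution,
$\norm{D_{u_{[j]}}-1}_{p'}\leq4\norm{u_{[j]}}$.
\end{lemma}

\begin{proof}
Let $D$ be a probability density. Since $0<p'-1\leq1$, Jensen's inequality under the law with density $D$ gives $\E D^{p'}\leq(\E D^2)^{p'-1}$. Equivalently,
\begin{equation}\label{eq:dens}
\norm D_{p'}\leq(\E D^2)^{1/p}.
\end{equation}
Absorb $w$ into the mean of $Z_0$. The resulting law of $(y,Z_0)$ has a density $D$ with respect to its law at $(u,w)=(0,0)$, and
\[
\E D^2=\prod_i(1+u_i^2)\cdot e^{2\norm w^2/\tau}\leq e^{\rho^2+2\rho^2/\tau}\leq e^p .
\]
H\"older's inequality and \eqref{eq:dens} prove the first claim. For two copies, the density is a product of two such factors.

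If $\norm{u_{[j]}}\leq1$, then
\[
\norm{D_{u_{[j]}}-1}_{p'}\leq\norm{D_{u_{[j]}}-1}_2\leq\big(e^{\norm{u_{[j]}}^2}-1\big)^{1/2}\leq2\norm{u_{[j]}}.
\]
Otherwise, \eqref{eq:dens} bounds the same norm by $e+1\leq4\norm{u_{[j]}}$.
\end{proof}

The next lemma bounds the effect of replacing one block by fresh noise. It is essential that the coefficient of $\norm a$ is exactly $s\norm{u_{[j]}}$, and that the errors do not depend on $(u,w)$.

\begin{lemma}\label{lem:block}
There are nonnegative functions $\alpha_j,\beta_j,\gamma_j$ of $G$ with
\[
\E\alpha_j\leq\frac{Cp^{3/2}}{\tau\sqrt b},\qquad
\E\beta_j\leq\frac{Cp^{3/2}}{\tau T\sqrt b},\qquad
(\E\gamma_j^2)^{1/2}\leq\frac{Cp}{\tau T},
\]
such that for all $u\in U$ and $w\in B$, with $a=\nabla_wH_j(u,w)$,
\begin{equation}\label{eq:block}
H_j(u,w)\leq H_{j-1}(u,w)+s\norm{u_{[j]}}\big(\norm a+\sqrt{\alpha_j}\big)+\beta_j+\norm{u_{[j]}}\gamma_j .
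\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi=g_{\tau/2}$ and $\psi=g_{\tau/2+s^2}$. Then
\[
H_{j-1}(u,w)=\E_{u,w}\varphi(X_j+s\xi_j),\qquad H_j(u,w)=\E_{u,w}\psi(X_j),\qquad a=\E_{u,w}\nabla\psi(X_j).
\]
Define the remainder
\[
Q(x,\xi)=\varphi(x+s\xi)-\psi(x)-s\,\nabla\psi(x)\cdot\xi .
\]
Given $G$, the vectors $X_j$ and $\xi_j$ are independent, and $\xi_j$ has mean $G_ju_{[j]}/\sqrt b$. Hence
\begin{equation}\label{eq:split}
H_{j-1}(u,w)=H_j(u,w)+s\,u_{[j]}\cdot\frac{G_j^\top a}{\sqrt b}+\E_{u,w}Q(X_j,\xi_j).
\end{equation}

\emph{Step 1: the linear term.} Let $X_j'$ be an independent copy of $X_j$ given $G$, and put
\[
W=\nabla\psi(X_j)^\top\big(b^{-1}G_jG_j^\top-I\big)\nabla\psi(X_j').
\]
By Lemma \ref{lem:change},
\[
b^{-1}\norm{G_j^\top a}^2-\norm a^2=\E_{u,w}W\leq e^2\big(\E_{0,0}|W|^p\big)^{1/p}=:\alpha_j .
\]
The linear term in \eqref{eq:split} is therefore at most $s\norm{u_{[j]}}(\norm a+\sqrt{\alpha_j})$ in absolute value.

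Now average over $G$ as well, at $(u,w)=(0,0)$. The block $G_j$ is independent of $(X_j,X_j')$. Conditionally on this pair, $W$ is an average of $b$ independent centered variables, one for each column. Each is a product of two Gaussian variables minus its mean. By \eqref{eq:deriv}, these Gaussians have variance at most $2/\tau$, so each summand has $L^p$ norm at most $Cp/\tau$. Inequality \eqref{eq:MZ} gives $\norm{\alpha_j}_p\leq Cp^{3/2}/(\tau\sqrt b)$.

\emph{Step 2: the size of the remainder.} Fix $x$. Since $\psi(x)=\E\varphi(x+sZ)$, both $Q(x,Z)$ and $\nabla_\xi Q(x,Z)$ have mean zero. By \eqref{eq:deriv}, $\norm{\nabla_\xi^2Q}_{\HS}\leq2\sqrt2\,s^2/\tau$. Applying \eqref{eq:Pisier} to $Q$ and then to $\nabla_\xi Q$ gives
\begin{equation}\label{eq:Q}
\norm{Q(x,Z)}_p\leq\frac{Cp}{\tau T}.
\end{equation}

\emph{Step 3: the remainder under uniform signs.} With $y_{[j]}$ uniform and $G_j$ fixed, define
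\[
\overline Q(x)=\E_{y_{[j]}}Q(x,\xi_j),\qquad \widetilde Q(x)=\big(\E_{y_{[j]}}|Q(x,\xi_j)|^p\big)^{1/p}.
\]
We write $\overline Q$ as an average of independent sums, following Hoeffding's treatment of $U$-statistics \cite{Hoeffding}. Let $h_1,\dots,h_b$ be the rows of a Hadamard matrix, which exists because $b$ is a power of two. The coordinatewise products $y_{[j]}\odot h_l$ are mutually orthogonal, and each is uniformly distributed. Hence
\[
\overline Q(x)=\E_{y_{[j]}}\ \frac1b\sum_{l=1}^bQ\Big(x,\frac{G_j(y_{[j]}\odot h_l)}{\sqrt b}\Big).
\]
For fixed $y_{[j]}$ and random $G_j$, the $b$ second arguments are independent standard Gaussians. Minkowski's inequality, \eqref{eq:MZ} and \eqref{eq:Q} give, for every $x$,
\begin{equation}\label{eq:Qbar}
\norm{\overline Q(x)}_p\leq\frac{Cp^{3/2}}{\tau T\sqrt b},\qquad \norm{\widetilde Q(x)}_p\leq\frac{Cp}{\tau T},
\end{equation}
where the norms are taken over $G_j$.

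\emph{Step 4: the remainder under biased signs.} Write $D_{u_{[j]}}=1+(D_{u_{[j]}}-1)$. H\"older's inequality and the last claim of Lemma \ref{lem:change} give
\[
\big|\E_{y\sim\mu_u}Q(x,\xi_j)\big|\leq|\overline Q(x)|+4\norm{u_{[j]}}\,\widetilde Q(x).
\]
Substitute $x=X_j$ and apply the first claim of that lemma. We obtain
$|\E_{u,w}Q(X_j,\xi_j)|\leq\beta_j+\norm{u_{[j]}}\gamma_j$, where
\[
\beta_j=e\big(\E_{0,0}|\overline Q(X_j)|^p\big)^{1/p},\qquad
\gamma_j=4e\big(\E_{0,0}\widetilde Q(X_j)^p\big)^{1/p}.
\]
Since $X_j$ is independent of $G_j$, their moment bounds follow from \eqref{eq:Qbar}. Together with Step 1 and \eqref{eq:split}, this proves \eqref{eq:block}.
\end{proof}

We can now convert a point of $U$ into a point of $B$. The statement allows inexact gradients, which will be needed for Theorem \ref{thm:cex}.

\begin{lemma}[Rounding]\label{lem:round}
There is a function $\mathcal E(G)\geq0$ with $\E\,\mathcal E\leq C\eta$ that has the following property. Let $u\in U$ and $w_0=0$. For $j=1,\dots,T$, put $a_j=\nabla_wH_j(u,w_{j-1})$, choose any vector $\widehat a_j$, and set
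\[
w_j=w_{j-1}-s\norm{u_{[j]}}\,d_j,
\]
where $d_j$ is a unit vector with $d_j\cdot\widehat a_j=\norm{\widehat a_j}$. Then every $w_j$ lies in $B$, and
\begin{equation}\label{eq:round}
F(w_T)\leq H(u)+\mathcal E+2s\sum_j\norm{u_{[j]}}\,\norm{\widehat a_j-a_j}.
\end{equation}
\end{lemma}

\begin{proof}
The total length of the steps is $s\sum_j\norm{u_{[j]}}\leq s\sqrt T\norm u\leq\rho$, so $w_j\in B$.

The function $H_j(u,\cdot)$ is an average of translates of $g_\tau$. By \eqref{eq:deriv}, its Hessian has operator norm at most $2/\tau$. Also $d_j\cdot a_j\geq\norm{a_j}-2\norm{\widehat a_j-a_j}$. Taylor's formula gives
\[
H_j(u,w_j)\leq H_j(u,w_{j-1})-s\norm{u_{[j]}}\big(\norm{a_j}-2\norm{\widehat a_j-a_j}\big)+\frac{s^2\norm{u_{[j]}}^2}{\tau}.
\]
Add \eqref{eq:block} at $w=w_{j-1}$. The two terms containing $\norm{a_j}$ cancel. Summing over $j$, and using \eqref{eq:ends} and the Cauchy--Schwarz inequality, we obtain \eqref{eq:round} with
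\[
\mathcal E=\rho\Big(\frac1T\sum_j\alpha_j\Big)^{1/2}+\sum_j\beta_j+\rho\Big(\sum_j\gamma_j^2\Big)^{1/2}+\frac{\rho^2}{\tau T}.
\]
By Lemma \ref{lem:block},
\[
\E\,\mathcal E\leq C\Big[\rho\Big(\frac{p^{3/2}}{\tau\sqrt b}\Big)^{1/2}+\frac{p^{3/2}}{\tau\sqrt b}+\frac{\rho p}{\tau\sqrt T}+\frac{\rho^2}{\tau T}\Big].
\]
Since $1\leq\rho\leq\Lambda$, we have $p\leq3\Lambda^3$. With the parameters \eqref{eq:par}, each of the four terms is at most $C\rho/\Lambda=C\eta$.
\end{proof}

It remains to show that the reduction retains the true minimum.

\begin{lemma}\label{lem:plant}
$\E H_*\leq F_*+C\eta$.
\end{lemma}

\begin{proof}
Let $x_*$ minimize $F$ on $B$, and put $v=(1-\tau)x_*$. Let $c_1,\dots,c_k$ be the columns of $G$, and define
\[
u_i(G)=\tanh(v\cdot c_i/\sqrt k).
\]
Consider a second experiment, in which $y$ is uniform and $c_i=y_iv/\sqrt k+Z_i$. By Bayes' rule, the law of $y$ given $G$ is then $\mu_{u(G)}$. Moreover, $Gy/\sqrt k$ has law $N(v,I)$. In this experiment the expectation of $H(u(G))$ is therefore
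\[
F(\sqrt{1-\tau}\,v)\leq F_*+\tfrac32\tau\rho=F_*+\tfrac32\eta,
\]
where we used that $F$ is $1$-Lipschitz.

Put $\theta=\norm v/\sqrt k$. The density of $G$ in the second experiment, relative to its original law, is
$\prod_ie^{-\theta^2/2}\cosh(v\cdot c_i/\sqrt k)$.
Its second moment is
\[
\cosh(\theta^2)^k\leq e^{\rho^4/(2k)}\leq1+\rho^4/k .
\]
Since $|H|\leq1$, the expectations of $H(u(G))$ under the two laws differ by at most $\rho^2/\sqrt k\leq\eta$.

Under the original law, $|u_i(G)|\leq(1-\tau)\rho|\zeta_i|/\sqrt k$ for independent standard normal variables $\zeta_i$. Chebyshev's inequality and the fourth moment bound give, respectively,
\[
\Pr(\norm{u(G)}>\rho)\leq\frac{1}{2k\tau^2},\qquad
\Pr\big(\max_i|u_i(G)|>\eta\big)\leq\frac{3\Lambda^4}{k}.
\]
Both probabilities are at most $\eta$. Finally, $H_*\leq H(u(G))+2\cdot\mathbf 1[u(G)\notin U]$, and the lemma follows.
\end{proof}

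\begin{proof}[Proof of Theorem \ref{thm:red}]
Apply Lemma \ref{lem:round} to a minimizer of $H$, with $\widehat a_j=a_j$. This gives $F_*\leq H_*+\mathcal E$ for every $G$. Together with Lemma \ref{lem:plant},
\[
\E|H_*-F_*|=\E(H_*-F_*)+2\,\E(F_*-H_*)_+\leq C\eta .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main} and of the Upper Bound in Theorem \ref{thm:cex}}\label{app:main}

We first bound the bias caused by truncating the weights at $M$. We use the mean central limit theorem \cite{Goldstein}: if $S$ is a sum of independent centered variables $V_i$ and has variance $\varsigma^2>0$, then the Wasserstein-$1$ distance between the law of $S$ and $N(0,\varsigma^2)$ is at most $\sum_i\E|V_i|^3/\varsigma^2$.

\begin{lemma}\label{lem:trunc}
For every $u\in U$,
\[
\mu_u(D_u>M)\leq\varepsilon-\frac{\varepsilon}{3\rho}+3\eta .
\]
\end{lemma}

\begin{proof}
The case $u=0$ is trivial. Otherwise let $S=\sum_iu_i(y_i-u_i)$. Under $\mu_u$, its summands are independent, centered and bounded by $2\eta$, and its variance satisfies $\varsigma^2\leq\rho^2$. Its Wasserstein distance from $N(0,\varsigma^2)$ is thus at most $2\eta$.

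The inequality $\ln(1+t)\leq t-t^2/2+t^3/3$ and the bound $\eta\rho^2\leq1$ give
\[
\ln D_u\leq S+\rho^2/2+1/3 .
\]
Hence $D_u>M$ implies $S>\rho z+5/3$. Test the two laws against the function that rises linearly from $0$ at $\rho z+1$ to $1$ at $\rho z+5/3$ and is constant outside this interval. This gives
\[
\mu_u(D_u>M)\leq\Phi(-z-1/\rho)+3\eta .
\]
Finally, $\Phi(-z-1/\rho)\leq e^{-z/\rho}\Phi(-z)\leq\varepsilon(1-1/(3\rho))$, because $z>2/3$ and $\rho\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $G$ and write $H(u)=\E_{\mu_u}h(y)$, where $|h|\leq1$. Then
\[
\partial_iH(u)=\E_{\mu_u}\Big[h(y)\,\frac{y_i-u_i}{1-u_i^2}\Big].
\]
Bessel's inequality gives $\sum_i(1-u_i^2)(\partial_iH)^2\leq1$, so $H$ is $2$-Lipschitz on the convex set $U$. Rounding each coordinate toward zero sends any point of $U$ to a point of $\mathcal N$ within distance $\eta$. Therefore
\begin{equation}\label{eq:net}
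H_*\leq\min_{\mathcal N}H\leq H_*+2\eta,\qquad |\mathcal N|\leq(2\sqrt k+1)^k\leq(3k)^k .
\end{equation}

For fixed $u$, the summands of $\widehat H(u)$ are independent and bounded by $M$ in absolute value. Their second moment is at most $M\,\E D_u=M$. Their mean differs from $H(u)$ by at most $\E(D_u-M)_+\leq\mu_u(D_u>M)$. By Bernstein's inequality, $\widehat H(u)$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-N\eta^2/(4M))$. A union bound and Lemma \ref{lem:trunc} show that, with probability at least $0.95$,
\begin{equation}\label{eq:unif}
\max_{u\in\mathcal N}|\widehat H(u)-H(u)|\leq\varepsilon-\frac{\varepsilon}{3\rho}+4\eta .
\end{equation}

By Theorem \ref{thm:red} and Markov's inequality, $|H_*-F_*|\leq C\eta$ with probability at least $0.95$. On the intersection of these two events, \eqref{eq:net} gives
\[
|\widehat m-F_*|\leq\varepsilon-\frac{\varepsilon}{3\rho}+C\eta\leq\varepsilon,
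\]
provided that the constant $c$ in $\eta=c\varepsilon/\rho^2$ is small enough. Taking the median of $O(\ln(2/\delta))$ runs reduces the failure probability to $\delta$.

Both $k$ and $1/\eta$ are at most $(\rho/\varepsilon)^C$, which gives the first bound in \eqref{eq:main}. The second follows from $q(\rho,\varepsilon)\leq e^{-(\rho+z)^2/2}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cex}]
Run the procedure of Lemma \ref{lem:round} with $u=\widehat u$. The required gradient is
\[
a_j=\tau^{-1/2}\,\E[g(X+\sqrt\tau Z)Z],\qquad X=w_{j-1}+s\sum_{i=1}^jZ_i+s\sum_{i=j+1}^T\xi_i,\qquad y\sim\mu_{\widehat u}.
\]
The algorithm knows $G$ and $\widehat u$, so it can sample $X$ directly. Let $\widehat a_j$ be the corresponding empirical mean over $\lceil n\Lambda^3\rceil$ fresh calls. Conditionally on the past,
\[
\E\norm{\widehat a_j-a_j}^2\leq\frac{n}{\tau\,n\Lambda^3}=\Lambda^{-2}.
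\]
The last term of \eqref{eq:round} thus has expectation at most $2\rho/\Lambda=2\eta$. By Markov's inequality, $F(w_T)\leq H(\widehat u)+C\eta$ with probability at least $0.95$.

On the two events of the preceding proof, \eqref{eq:net} and \eqref{eq:unif} give
\[
H(\widehat u)\leq F_*+2\varepsilon-\frac{2\varepsilon}{3\rho}+C\eta .
\]
For small $c$, the point $\widehat x=w_T$ therefore satisfies the claim with probability at least $0.85$. The number of additional calls is $T\lceil n\Lambda^3\rceil\leq(\rho/\varepsilon)^Cn$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $z'\geq-1$ and let $v$ be uniform on the unit sphere. Define
\[
S_v=\{x:\ \norm x^2\leq n+n^{2/3},\ v\cdot x>\rho+z'\},\qquad g^v=1-2\cdot\mathbf 1_{S_v}.
\]
As $n\to\infty$, the point $\rho v+Z$ lies in $S_v$ with probability $\Phi(-z')+o(1)$. The smoothing of $g^v$ therefore satisfies
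\begin{equation}\label{eq:planted}
F_*\leq1-2\Phi(-z')+o(1).
\end{equation}
Since $\rho+z'\geq0$, every fixed $x$ satisfies
\[
\Pr_v(x\in S_v)\leq\Pr\big(v_1\sqrt{n+n^{2/3}}>\rho+z'\big)=\Phi(-\rho-z')+o(1).
\]

Run an algorithm with $N$ calls on $g\equiv1$ and on $g^v$, using the same random choices. The runs agree unless one of the points queried in the first run lies in $S_v$. Those points are independent of $v$. If the algorithm distinguishes the two cases with probability $2/3$, then
\[
N\big(\Phi(-\rho-z')+o(1)\big)\geq1/3 .
\]

For the first claim, choose $z'<z$ so close to $z$ that $\Phi(-\rho-z')<\frac54q(\rho,\varepsilon)$. For large $n$, \eqref{eq:planted} gives $F_*<1-2\varepsilon$. An estimate within $\varepsilon$ then distinguishes the cases, so $N\geq1/(4q(\rho,\varepsilon))$. For the second claim, take $z'=-1$, for which \eqref{eq:planted} gives $F_*<0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:cex}]
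Let $v$ be uniform on the sphere. Put $g(x)=1$ if $v\cdot x\leq0$, and $g(x)=-1$ otherwise. Then $F(x)=2\Phi(-v\cdot x)-1$ and $F_*<-0.68$. A successful output has $F(\widehat x)<-0.18$, and hence $v\cdot\widehat x\geq1/5$.

For a fixed point of $B$, this event has probability at most $e^{-n/(50\rho^2)}$, by the cap bound $\Pr(v_1\geq t)\leq e^{-nt^2/2}$ \cite{Ball}. Once its random choices are fixed, an algorithm with $N$ calls has at most $2^N$ possible outputs. Hence $2^Ne^{-n/(50\rho^2)}\geq3/4$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:box}]
Let
\[
g^v(x)=\sin(v\cdot x)\,\mathbf 1\big[\max_i|x_i|\leq\ln n\big],
\]
and let each call return $\pm1$ with this mean. Uniformly in $v$ and on the box,
$F(x)=e^{-\norm v^2/2}\sin(v\cdot x)+o(1)$.

Consider two laws for $v$, both with independent symmetric coordinates. Under the first, $v_i=\pm n^{-1/2}$, and the minimum over the box tends to $-e^{-1/2}\sin1<-0.51$. Under the second, $v_i=\pm n^{-1/4}$ with total probability $n^{-1/2}$, and $v_i=0$ otherwise. The maximum of $|v\cdot x|$ over the box then has expectation $n^{-1/4}$, so the minimum of $F$ tends to $0$ in probability. An estimate within $1/4$ would distinguish the two laws.

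Fix a number $N$ of calls and the random choices of the algorithm. Each of the $2^N$ answer strings determines the query points. Given $v$, its probability is a product of $N$ factors, each equal to $1/2$ or to $(1\pm\sin(v\cdot x))/2$ with $\max_i|x_i|\leq\ln n$. The third derivative of this product in any $v_i$ is at most $(N\ln n)^3$ in absolute value.

Under both laws, the coordinates have mean $0$, variance $1/n$ and third absolute moment at most $n^{-5/4}$. Replace them one at a time and use Taylor's formula. The probability of each answer string changes by at most $(N\ln n)^3n^{-1/4}$. For fixed $N$, the total variation distance between the two answer distributions therefore tends to zero, so the laws cannot be distinguished.
\end{proof}

\end{document}
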